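# The Price of Gossip: Tight Bounds on Local Updates in Spatio-Temporal Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatio-temporal gradient tracking method ST-GT of Huang et al. (2025) extends Scaffold from exact averaging to gossip over time-varying graphs with connectivity parameter $\rho$. Its known guarantee divides the stepsize by the number $\tau$ of local updates, so these updates only average noise. We ask how many local updates the graph allows the method to use when the stepsize is free. For strongly convex problems with condition number $\kappa$, we show that the worst-case number of rounds per constant-factor error reduction, under the best constant stepsize, is of order
$$\frac{\kappa}{\tau}+\sqrt\kappa+\frac{\rho\,\kappa}{(1-\rho)^2}.$$
The bounds match up to absolute constants for quadratics, and up to a factor $\ln(e/\rho)$ in the last term in general. The upper bound extends to stochastic gradients and keeps the linear speed-up. The lower bound comes from an instability: for every $\rho>0$ and large $\kappa$, an intermediate number of local updates can make ST-GT diverge, even on two nodes with symmetric weights. Increasing $\tau$ further restores convergence on all admissible graphs if and only if $\rho<1/2$.

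**Keywords:** Distributed optimization, gradient tracking, local updates, time-varying graphs.

## 1. Introduction

When a model is trained on data held by many devices, a message between devices usually costs far more than a gradient step on one of them. Federated and distributed methods therefore alternate communication with several local updates. With $n$ nodes, they solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[f_i(x;\xi_i)],\tag{1}$$
where only node $i$ can sample from $\mathcal D_i$.

Huang et al. (2025) connected the two settings through ST-GT. This method mixes with weight matrices $W_r$, and it becomes Scaffold (Karimireddy et al., 2020) when $W_r$ is the averaging matrix $\mathbf J$. The parameter $\rho=\mathbb E\|W_r-\mathbf J\|_2^2$ thus measures its distance from Scaffold. Their analysis needs $\gamma\tau L=\mathcal O((1-\rho)^2)$, where $\gamma$ is the stepsize and $L$ the smoothness constant, so with exact gradients the resulting rate does not improve with $\tau$. Their synthetic experiments, however, use $\gamma=0.4$ and $\tau=50$, far outside this range. How long may the local phase be at a given $\rho$, and how much communication can it save?

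### 1.1 Related Work

**Federated learning.** The original strongly convex analysis of Scaffold gives $\tilde{\mathcal O}(\kappa)$ rounds with exact gradients and full participation. Mishchenko et al. (2022) showed that ProxSkip, which takes a random number of corrected local steps, needs only $\tilde{\mathcal O}(\sqrt\kappa)$ rounds. They also treated fixed undirected graphs. Tovmasyan et al. (2026) proved sharp rates under Hessian similarity for the variant of Scaffold whose controls are evaluated at the server model. None of these results covers directed or time-varying mixing.

**Distributed learning.** Gradient tracking (Xu et al., 2015; Nedić et al., 2017) was combined with local updates in LU-GT (Nguyen et al., 2023), FlexGT (Huang and Xu, 2023) and K-GT (Liu et al., 2024). With unit outer stepsize, K-GT has the same recursion as ST-GT. These analyses all keep $\gamma\tau L$ bounded. Wang and Wang (2026) studied the gain from local updates in DIGing, and Alghunaim (2026) analyzed stochastic gradient tracking under window mixing.

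On the negative side, Yuan et al. (2019) showed that EXTRA can diverge with nonsymmetric weights, and Alghunaim et al. (2026) proved a cubic spectral-gap lower bound on the steady-state disagreement of stochastic gradient tracking. Among all first-order methods on time-varying graphs, the optimal complexity is of order $\sqrt\kappa/(1-\rho)$, and the momentum method ADOM+ attains it (Kovalev et al., 2021). We know of no earlier tight bound in $(\kappa,\rho,\tau)$ for a local-update method on these graphs.

### 1.2 Contributions

- We prove that ST-GT converges linearly for $\gamma\tau L$ up to order $(1-\rho)^2/\rho$, apart from a logarithm. This improves the deterministic term of Huang et al. (2025) and keeps their two noise terms (Theorem 1).
- We show that stability is not monotone in $\tau$. ST-GT can diverge when $1/(\rho L)\lesssim\gamma\tau\lesssim\rho/\mu$, where $\mu$ is the strong convexity constant (Theorem 2). It converges for all sufficiently large $\tau$ exactly when $\rho<1/2$ (Theorem 3).
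- We give a lower bound over all stepsizes that determines the communication complexity for every $\tau$, up to $\ln(e/\rho)$ (Theorem 4). The useful number of local updates is about $\min\{\sqrt\kappa,1/\rho\}$.

*Table 1. Rounds per constant-factor error reduction with exact gradients.*

| Algorithm | Graph | Rounds | Type of bound |
|---|---|---|---|
| Scaffold (Karimireddy et al., 2020) | server | $\kappa$ | upper |
| ProxSkip (Mishchenko et al., 2022) | server | $\sqrt\kappa$ | upper |
| ADOM+ (Kovalev et al., 2021) | time-varying | $\sqrt\kappa/(1-\rho)$ | optimal, uses momentum |
| ST-GT (Huang et al., 2025) | time-varying | $\kappa/(1-\rho)^2$ | upper |
| ST-GT (this work) | time-varying | $\kappa/\tau+\sqrt\kappa+\rho\kappa/(1-\rho)^2$ | upper and lower, up to $\ln(e/\rho)$ |

**Paper organization.** Section 2 recalls ST-GT, and Section 3 rewrites it in primal–dual form. Section 4 states the results, Section 5 works out an example, and Section 6 lists what remains open. The main proofs are in Appendix A.

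**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\mathbf J=\mathbf 1\mathbf 1^\top/n$, and $\Pi=\mathbf I-\mathbf J$. The cyclic shift $P$ is given by $(Px)_j=x_{j+1}$, and $\mathrm i$ is the imaginary unit. Constants in $\mathcal O(\cdot)$ are absolute, and $\tilde{\mathcal O}(\cdot)$ also hides logarithms.

## 2. Problem Formulation and ST-GT Algorithm

### 2.1 Network Model

We use the network model of Huang et al. (2025), with nonnegativity and independence made explicit. Fix $\rho\in(0,1)$.

**Assumption 1 (Connectivity).** The matrices $W_r$ are nonnegative and doubly stochastic. They are independent of each other and of the data samples, and $\mathbb E\|W_r-\mathbf J\|_2^2\le\rho$ for all $r$.

Deterministic sequences and directed graphs are allowed.

### 2.2 The ST-GT Algorithm

The rows of $X_k,Y_k,G_k\in\mathbb R^{n\times p}$ are the local models, the trackers and the stochastic gradients $\nabla f_i(x_{i,k};\xi_{i,k})$. The initial model $X_0$ is arbitrary and $Y_0=G_0$. For $r\tau\le k\le r\tau+\tau-2$,
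$$X_{k+1}=X_k-\gamma Y_k,\qquad Y_{k+1}=Y_k+G_{k+1}-G_k.$$
With $Z_r=\frac1\tau\sum_{t=0}^{\tau-1}Y_{r\tau+t}$, round $r$ ends with
$$X_{(r+1)\tau}=W_r(X_{r\tau}-\gamma\tau Z_r),\qquad Y_{(r+1)\tau}=W_rZ_r+G_{(r+1)\tau}-\frac1\tau\sum_{t=0}^{\tau-1}G_{r\tau+t}.\tag{2}$$

## 3. Connection to Scaffold

### 3.1 A Primal–Dual Form

Translate coordinates so that the minimizer is $x^*=0$. Let $G^*$ have rows $\nabla f_i(0)$, and define
$$F(X)=\sum_{i=1}^n\big(f_i(x_i)-f_i(0)-\langle\nabla f_i(0),x_i\rangle\big).$$
The gradient noise is $\Xi_k=G_k-G^*-\nabla F(X_k)$. Within round $r$, write $X=X_{r\tau}$, $W=W_r$ and
$$U=\gamma\tau(Y_{r\tau}-G_{r\tau}+G^*),\quad H=\gamma\sum_{t=0}^{\tau-1}\nabla F(X_{r\tau+t}),\quad N=\gamma\sum_{t=0}^{\tau-1}\Xi_{r\tau+t},\quad D=U+H.$$
A superscript $+$ denotes the next round.

**Proposition 1.** *A round of ST-GT takes $\tau$ stochastic gradient steps from $X$ on $\tilde F=F+\langle U,\cdot\rangle/(\gamma\tau)$. They end at $\hat X=X-D-N$, and then*
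$$X^+=W\hat X,\qquad U^+=U-(\mathbf I-W)(D+N).\tag{3}$$
*Moreover, $\mathbf JU=0$ in every round. For a given $F$, every pair $(X,U)$ with $\mathbf JU=0$ is an initial state for some choice of the linear terms of the $f_i$.*

*Proof.* The difference $Y_k-G_k$ is constant within a round. Hence $Y_k=\nabla\tilde F(X_k)+\Xi_k$ and $\gamma\tau Z_r=D+N$. By (2), communication changes $Y-G$ by $-(\mathbf I-W)Z_r$, which gives (3). Initially $U=\gamma\tau G^*$, and the only constraint on $G^*$ is $\mathbf JG^*=0$. ∎

### 3.2 What Gossip Changes

The following two observations motivate the results. The proofs do not rely on them.

**Oscillation perspective.** Suppose each $f_i$ is very stiff in one direction and almost flat in another, and the flat directions form a small angle $\alpha$ with the consensus space. For $W=\mathbf J$, the pair $(X,U)$ rotates by about $\alpha$ per round and contracts by only about $\alpha^2/2$. This is the spiral of the Douglas–Rachford method on two subspaces (Bauschke et al., 2014). A mixing error of size $\sqrt\rho$ can turn part of the rotation into growth of order $\alpha\sqrt\rho$. For small $\alpha$, the growth exceeds the damping.

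**Dual perspective.** If the local problems are solved almost exactly, then $U$ moves slowly, by about $(\mathbf I-W_r)(\mathbf I-W_{r-1})\hat X$. This is dual ascent with the gradient distorted twice. Each factor can rotate a vector by $\arcsin\sqrt\rho$, and the two rotations add up to a right angle at $\rho=1/2$.

## 4. Convergence Results

### 4.1 Assumptions

**Assumption 2 (Convexity and smoothness).** Every $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$.

**Assumption 3 (Noise).** Samples are independent across nodes and iterations. Each stochastic gradient is unbiased and has variance at most $\sigma^2$.

Throughout, we use
$$\kappa=L/\mu,\qquad a=\gamma\tau L,\qquad b=\gamma\tau\mu,\qquad \delta=1-\rho.$$
For $\sigma=0$, define the worst-case convergence factor and the communication complexity by
$$\omega(\gamma,\tau)=\sup\ \limsup_{r\to\infty}\big(\mathbb E\|X_{r\tau}\|^2\big)^{1/(2r)},\qquad R^\star(\tau)=\inf_{\gamma:\,\omega(\gamma,\tau)<1}\frac1{1-\omega(\gamma,\tau)}.$$
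The supremum is over $n$, $p$, initial points, and all instances satisfying Assumptions 1 and 2. We say that a run *diverges* if its $\limsup$ exceeds $1$.

### 4.2 Short Local Phases

Let $\bar x_k$ be the average model. In round $r$, define
$$V_r=(1+b)\|\bar x_{r\tau}-x^*\|^2+\frac{c_x}n\|\Pi X\|^2+\frac{c_u}n\|U\|^2,$$
where
$$c_x=\frac{16a}\delta,\qquad c_u=\begin{cases}384a/\delta^3,&a\le\delta^2/100,\\ 1+\frac1{4(1+a)},&\text{otherwise.}\end{cases}$$
The second choice follows the primal–dual weighting of Mishchenko et al. (2022).

**Theorem 1 (Convergence).** *Suppose Assumptions 1–3 hold, and let*
$$\gamma\le\frac1{2L},\qquad \rho\,a\ln(e+a)\le10^{-4}(1-\rho)^2.\tag{4}$$
*Then, with $\eta=\min\{\frac b{1+b},\frac1{5+4a},\frac{1-\rho}4\}$,*
$$\mathbb EV_{r+1}\le(1-\eta)\,\mathbb EV_r+\frac{\gamma^2\tau\sigma^2}n+\frac{6000\,\gamma^3\tau^2L\sigma^2}{(1-\rho)^3}.\tag{5}$$
*For every $\tau$, a suitable stepsize gives $\mathbb E\|\bar x_{R\tau}-x^*\|^2\le\epsilon$ after*
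$$R=\tilde{\mathcal O}\left(\frac\kappa\tau+\sqrt\kappa+\frac{\rho\ln(e/\rho)\,\kappa}{(1-\rho)^2}+\frac{\sigma^2}{\mu^2n\tau\epsilon}+\sqrt{\frac{L\sigma^2}{\mu^3(1-\rho)^3\tau\epsilon}}\right)\tag{6}$$
*rounds. For quadratic $f_i$ and $\sigma=0$, the second condition in (4) can be replaced by $\rho a\le10^{-5}(1-\rho)^2$.*

*Proof.* See Appendix A.2. ∎

**Remark 1.** The first three terms of (6) replace the term $\kappa/(1-\rho)^2$ of Huang et al. (2025). They are never larger in order, and they fall to $\sqrt\kappa$ when $\tau\ge\sqrt\kappa$ and $\rho\to0$.

### 4.3 Divergence

**Theorem 2 (Instability).** *Let $\sigma=0$ and $\gamma\le1/L$. There is an absolute constant $c_0>0$ such that, whenever*
$$\frac1{c_0\rho L}\le\gamma\tau\le\frac{c_0\rho}\mu,\tag{7}$$
*ST-GT diverges on a quadratic instance satisfying Assumptions 1 and 2 of each of the following kinds:*

*(i) four nodes with the fixed matrix $W=(1-\sqrt\rho)\mathbf J+\sqrt\rho\,P$;*

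*(ii) two nodes that start from a common model, with $W_r$ switching periodically between the symmetric matrices $\mathbf J$ and $\mathbf J+\frac12\sqrt\rho\,\Pi$.*

*Independently of (7):*

*(iii) if $\rho>1/2$ and $\gamma\tau L>(1-\rho)^2/(2\rho-1)$, then ST-GT diverges for some fixed admissible $W$ and scalar quadratics that all have curvature $L$.*

*Proof.* See Appendix A.3. ∎

**Remark 2.** The window (7) is nonempty once $\kappa\ge(c_0\rho)^{-2}$. Thus an arbitrarily small departure from exact averaging destabilizes some sufficiently ill-conditioned problem. Part (iii) shows that the scaling $\gamma\tau L=\mathcal O((1-\rho)^2)$ is necessary as $\rho\to1$.

### 4.4 Long Local Phases

**Theorem 3 (Connectivity threshold).** *Let $\gamma\le1/L$.*

*(i) If $\rho<1/2$ and $\gamma\tau\mu\ge1000/(1-2\rho)$, then $\omega(\gamma,\tau)\le1-\dfrac{1-2\rho}{10\gamma\tau L}$.*

*(ii) If $\rho\ge1/2$ and $\gamma\tau L\ge3$, then $\omega(\gamma,\tau)>1$.*

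*Hence, for fixed $\gamma$, we have $\omega(\gamma,\tau)<1$ for all sufficiently large $\tau$ if and only if $\rho<1/2$.*

*Proof.* See Appendix A.4 for (i) and Section 5 for (ii). ∎

**Remark 3.** Fix $\rho<1/2$, a large $\kappa$ and a small $\gamma$. As $\tau$ grows, the worst case first converges (Theorem 1), then diverges (Theorem 2), and then converges again (Theorem 3).

### 4.5 Communication Complexity

**Theorem 4 (Tight complexity).** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge2$, $\rho\in(0,1)$ and $\tau\ge1$,*
$$c\left(\frac\kappa\tau+\sqrt\kappa+\frac{\rho\kappa}{(1-\rho)^2}\right)\le R^\star(\tau)\le C\left(\frac\kappa\tau+\sqrt\kappa+\frac{\rho\kappa\ln(e/\rho)}{(1-\rho)^2}\right).$$
*On the class of quadratics, both bounds hold without the logarithm.*

*Proof.* See Appendix A.5. ∎

**Remark 4.** For any fixed $\rho>0$, no choice of $(\gamma,\tau)$ makes the complexity sublinear in $\kappa$. Repeated gossip removes this obstruction, because $k$ mixing steps per round replace $\rho$ by $\rho^k$. For $\tau\ge\sqrt\kappa$, taking $k\ge\ln\kappa/\ln(1/\rho)$ gives $\mathcal O(\sqrt\kappa)$ rounds. Conversely, the matrices in Theorem 2(ii), built for $\rho^k$, are $k$-th powers of matrices admissible for $\rho$. The proof of Theorem 4 then gives a lower bound of order $\rho^k\kappa$, so $k\ge(\frac12\ln\kappa-\mathcal O(1))/\ln(1/\rho)$ is necessary.

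## 5. An Explicit Example

In place of simulations, we give an exact calculation that proves Theorem 3(ii). Take the lazy directed ring $W=(\mathbf I+P)/2$ on four nodes, with $f_i(x)=\frac L2(x-d_i)^2$. Then $\|W-\mathbf J\|_2^2=1/2$, and $W$ has the eigenvalue $\lambda=(1+\mathrm i)/2$.

Put $q=(1-\gamma L)^\tau$, $m=(1-q)/a$ and $c=(m-q)/2\in[0,\frac12]$. On the corresponding eigenvector, a round acts by the $2\times2$ matrix (A.10). Its eigenvalues $z_1,z_2$ have sum and product
$$e_1=1-c+\mathrm i(c+q),\qquad e_2=-c+\mathrm iq/2.$$
With $K=1-|e_2|^2\le1-c^2$, expansion gives $e_1-e_2\bar e_1=K-qm/4+\mathrm i(1-c)m/2$. Therefore
$$|e_1-e_2\bar e_1|^2-K^2\ge\frac{(1-c)^2m^2}4-\frac{(1-c^2)qm}2\ge\frac{m(1-c)}8\,(m-6q).$$
For $a\ge3$ this is positive, since $q\le e^{-a}$ and $(e^a-1)/a>6$. On the other hand, for any two complex numbers $z_1,z_2$,
$$K^2-|e_1-e_2\bar e_1|^2=(1-|z_1|^2)(1-|z_2|^2)\,|1-z_1\bar z_2|^2.$$
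So one eigenvalue lies outside the unit circle, and ST-GT diverges by Lemma 4(c). For example, $\gamma=1/L$ and $\tau=4$ give $8z^2-(7+\mathrm i)z-1=0$, whose larger root has modulus about $1.005$.

## 6. Conclusion

Local updates reduce the communication of ST-GT linearly until $\tau$ is about $\min\{\sqrt\kappa,1/\rho\}$. Beyond that point they bring no further worst-case gain with exact gradients, and they can cause divergence.

Three questions remain. We do not know whether the factor $\ln(e/\rho)$ is needed for nonquadratic objectives. For $\rho<1/2$, we have not located the return to stability between $\gamma\tau\mu=c_0\rho$ and $1000/(1-2\rho)$, although Theorem 4 does not depend on it. Finally, our lower bounds use directed or periodic graphs, and they do not apply to fixed or i.i.d. symmetric weights.

## Appendix A. Proof of the Main Results

### A.1 Supporting Lemmas

Suppose Assumptions 1–3 hold. For a fixed round, put
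$$\mathsf m=\mathbb E\|\mathbf JX\|^2,\quad\mathsf x=\mathbb E\|\Pi X\|^2,\quad\mathsf u=\mathbb E\|U\|^2,\quad\mathsf h=\mathbb E\|H\|^2,\quad\mathsf d=\mathbb E\|D\|^2,\quad\nu=n\gamma^2\tau\sigma^2.$$
Given $(X,U,W)$, the noise $N$ has mean zero. Also $\mathbb E\|N\|^2\le\nu$ and $\mathbb E\|\mathbf JN\|^2\le\nu/n$. The matrix $S=W-\mathbf J$ is independent of $(X,U,H,N)$, and $\mathbf I-W=\Pi-S$ has spectral norm at most $2$.

The first lemma refines the standard endpoint estimate for gradient descent (Beck and Teboulle, 2009), an estimate that Tovmasyan et al. (2026) also apply to local phases. We retain an extra term $\theta\mathsf d$, which will absorb the mixing error.

**Lemma 1 (Local phase).** *Let $\gamma\le1/(2L)$. There is a number $\theta\ge\max\{1-5a,\ 1/(6\ln(e+a))\}$ such that*
$$\mathbb E\big[2\langle H,\hat X\rangle+\|D\|^2\big]+a\nu\ge b\,\mathbb E\|\hat X\|^2+\frac{\mathsf h}a+\theta\mathsf d.\tag{A.1}$$
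*For quadratics with $\sigma=0$, one can also take $\theta\ge1/8$.*

*Proof.* Let $X^0=X,\dots,X^\tau=\hat X$ be the local iterates, and put $g_t=\nabla F(X^t)$ and $y_t=\nabla\tilde F(X^t)$. Sums run over $0,\dots,\tau-1$. Thus $H=\gamma\sum g_t$ and $D=\gamma\sum y_t$.

Since $F$ is convex and $L$-smooth with $F(0)=0$ and $\nabla F(0)=0$, we have $\langle g_t,X^t\rangle\ge F(X^t)+\|g_t\|^2/(2L)$. The functions $F$ and $\tilde F$ have the same Bregman divergence, so
$$\langle g_t,\hat X\rangle\ge F(\hat X)+\frac{\|g_t\|^2}{2L}-\mathcal B_t,\qquad\mathcal B_t=\tilde F(\hat X)-\tilde F(X^t)-\langle y_t,\hat X-X^t\rangle.\tag{A.2}$$
Apply the descent lemma to the steps $k\ge t$. Their noise is uncorrelated with $y_t$, which gives
$$\mathbb E\mathcal B_t\le\sum_{k\ge t}\Big(\gamma\,\mathbb E\langle y_t,y_k\rangle-\gamma\big(1-\tfrac{\gamma L}2\big)\mathbb E\|y_k\|^2+\tfrac12\gamma^2Ln\sigma^2\Big).$$
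Multiply (A.2) by $2\gamma$ and sum over $t$. We use $2\gamma^2\sum_{t\le k}\langle y_t,y_k\rangle=\|D\|^2+\gamma^2\sum\|y_k\|^2$ and $F(\hat X)\ge\frac\mu2\|\hat X\|^2$. The left side of (A.1) is then at least
$$\mathbb E\Big[b\|\hat X\|^2+\frac\gamma L\sum_k\|g_k\|^2+\gamma^2\sum_k\big((2-\gamma L)(k+1)-1\big)\|y_k\|^2\Big].\tag{A.3}$$

The difference $y_k-g_k$ does not depend on $k$, so the two sequences have the same empirical variance:
$$\frac\gamma L\sum\|g_k\|^2-\frac{\|H\|^2}a=\frac\gamma L\sum\|y_k\|^2-\frac{\|D\|^2}a.$$
Set $w_k=(2-\gamma L)(k+1)-1+1/(\gamma L)$ and $\Sigma=\sum1/w_k$. By Cauchy–Schwarz, $\gamma^2\sum w_k\|y_k\|^2\ge\|D\|^2/\Sigma$. This proves (A.1) with $\theta=1/\Sigma-1/a$.

We now bound $\theta$. Since $w_k\ge(k+1)/2+1/(\gamma L)$, comparison with an integral gives $\Sigma\le2\ell$, where $\ell=\ln(1+a/2)$. As $a\ge2\ell+\ell^2$,
$$\theta\ge\frac1{2\ell}-\frac1{2\ell+\ell^2}=\frac1{4+2\ell}\ge\frac1{6\ln(e+a)}.$$
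Next, the numbers $s_k=\gamma Lw_k-1$ lie in $[0,2a]$ and have mean $a-(\gamma L)^2(\tau+1)/2\ge a-a^2$. From $1/(1+s)\le1-s+s^2$ we get $\Sigma\le a(1-a+5a^2)$. Hence $1/\Sigma\ge(1+a-5a^2)/a$, that is, $\theta\ge1-5a$.

For quadratics with $\sigma=0$, each eigencomponent of $y_k$ is proportional to $\varsigma^k$ for some $\varsigma\in[0,1]$. Moreover,
$$\Big(\sum_k\varsigma^k\Big)^2\le\sum_{j=0}^{2\tau-1}(j+1)\varsigma^j\le4\sum_k(k+1)\varsigma^{2k}.$$
So the last term of (A.3) is at least $\|D\|^2/8$, while the middle term is at least $\|H\|^2/a$. ∎

The next lemma contains the usual contraction estimates.

**Lemma 2 (Consensus and tracking errors).**
$$\mathsf x^+\le\Big(1-\frac\delta2\Big)\mathsf x+\frac{3\rho}\delta\mathsf d+\nu,\qquad\mathsf u^+\le\Big(1-\frac\delta2\Big)\mathsf u+\frac{12}\delta\mathsf h+6\nu.\tag{A.4}$$

*Proof.* By (3),
$$\Pi X^+=S(\Pi X-N)-SD,\qquad U^+=\big(SU-(\mathbf I-W)N\big)-(\mathbf I-W)H.$$
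The first terms have second moments at most $\rho(\mathsf x+\nu)$ and $\rho\mathsf u+4\nu$, respectively. Apply $\|A+B\|^2\le(1+\frac\delta2)\|A\|^2+\frac3\delta\|B\|^2$ and $(1+\frac\delta2)\rho\le1-\frac\delta2$. ∎

We now combine the two lemmas.

**Lemma 3 (Optimality gap).** *Let $\gamma\le1/(2L)$ and $\Gamma=\mathsf u-\mathbb E\|\Pi H\|^2$. Then*
$$(1+b)\mathsf m^++c_x\mathsf x^++\frac{3\mathsf h}{4a}+\Big(\theta-\frac{48a\rho}{\delta^2}\Big)\mathsf d\le\mathsf m+\Big(1-\frac\delta4\Big)c_x\mathsf x+\Gamma+\frac\nu n+\frac{21a\nu}\delta.\tag{A.5}$$

*Proof.* Since $\hat X=X-N-D$, $D=U+H$ and $\mathbf JX^+=\mathbf J(X-N-H)$,
$$\begin{aligned}2\langle H,\hat X\rangle+\|D\|^2&=2\langle H,X-N\rangle+\|U\|^2-\|H\|^2\\&=\|\mathbf J(X-N)\|^2-\|\mathbf JX^+\|^2+2\langle\Pi H,\Pi X-N\rangle+\|U\|^2-\|\Pi H\|^2.\end{aligned}$$
By Young's inequality, the expectation is at most
$$\mathsf m+\frac\nu n-\mathsf m^++\frac{\mathsf h}{4a}+4a(\mathsf x+\nu)+\Gamma.$$
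Insert this in (A.1) and use $\mathbb E\|\hat X\|^2\ge\mathsf m^+$. Finally, add $c_x$ times the first inequality in (A.4), noting that $c_x\delta/4=4a$. ∎

### A.2 Proof of Theorem 1

*Case $a\le\delta^2/100$.* Since $U=\Pi D-\Pi H$,
$$\Gamma=\mathbb E\big[\|\Pi D\|^2-2\langle\Pi D,\Pi H\rangle\big]\le(1+4a)\mathsf d+\frac{\mathsf h}{4a}.$$
Insert this in (A.5) and use $\theta\ge1-5a$. A term $\mathsf h/(2a)$ remains on the left. The net coefficient of $\mathsf d$ on the right is at most $9a+48a\rho/\delta^2\le48a/\delta^2$.

Now use $\mathsf d\le2\mathsf u+2\mathsf h$, and add $c_u=384a/\delta^3$ times the second inequality in (A.4). The coefficient of $\mathsf h$ on the right is at most $4704a/\delta^4\le1/(2a)$, so $\mathsf h$ drops out:
$$(1+b)\mathsf m^++c_x\mathsf x^++c_u\mathsf u^+\le\mathsf m+\Big(1-\frac\delta4\Big)(c_x\mathsf x+c_u\mathsf u)+\frac\nu n+\frac{2325a\nu}{\delta^3}.$$
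Dividing by $n$ gives (5).

*Case $a>\delta^2/100$.* Here $1+a\le101a/\delta^2$. By (3),
$$U^+=-\Pi H+\big(SD-(\mathbf I-W)N\big),$$
and the bracket has second moment at most $2\rho\mathsf d+8\nu$. Put $s=1/(4(1+a))$, so that $c_u=1+s$. We have $(1+s)^2\le1+3/(4a)$ and $(1+s)^2/s\le7(1+a)$. Young's inequality with parameter $s$ therefore gives
$$c_u\mathsf u^+\le\mathbb E\|\Pi H\|^2+\frac{3\mathsf h}{4a}+14(1+a)\rho\,\mathsf d+56(1+a)\nu.$$
Add this to (A.5). All terms in $H$ cancel. The term in $\mathsf d$ can be dropped if $\theta\ge1462a\rho/\delta^2$. By Lemma 1, this follows from (4), or from the stated condition for quadratics. Thus
$$(1+b)\mathsf m^++c_x\mathsf x^++c_u\mathsf u^+\le\mathsf m+\Big(1-\frac\delta4\Big)c_x\mathsf x+\mathsf u+\frac\nu n+\frac{5677a\nu}{\delta^2}.$$
Since $1/c_u=1-1/(5+4a)$, we again obtain (5).

*Choice of stepsize.* Let
$$a\le\min\Big\{\frac\tau2,\ \sqrt\kappa,\ \frac{\delta^2}{2\cdot10^4\rho\ln(e/\rho)}\Big\}.\tag{A.6}$$
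Then $a\le1/\rho$, so $\ln(e+a)\le2\ln(e/\rho)$ and (4) holds.

We claim that $\eta\ge b/9$. Indeed, $b\le1/\sqrt\kappa\le1$ and $5+4a\le9\sqrt\kappa\le9/b$. If $\rho\le1/2$, then $\delta/4\ge1/8$. Otherwise $b\le a\le\delta^2$. Iterating (5) now gives
$$\mathbb E\|\bar x_{R\tau}-x^*\|^2\le e^{-bR/9}V_0+\mathcal O\Big(\frac{b\sigma^2}{\mu^2n\tau}+\frac{b^2L\sigma^2}{\mu^3\delta^3\tau}\Big).$$
Take the largest $b=a/\kappa$ that satisfies (A.6) and makes the last term at most $\epsilon/2$. Then $R\ge(9/b)\ln(2V_0/\epsilon)$ rounds suffice. As $V_0$ is polynomially bounded in $\kappa$, $1/\delta$ and the initial data, this proves (6). ∎

### A.3 Proof of Theorem 2

Throughout this subsection, $F$ is quadratic, $\sigma=0$ and $\gamma\le1/L$. For a Hessian eigenvalue $h$, define
$$s=\gamma\tau h,\qquad q=(1-\gamma h)^\tau,\qquad m=\frac{1-q}s=\frac1\tau\sum_{t=0}^{\tau-1}(1-\gamma h)^t,\qquad B=1-\frac qm.$$
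These satisfy
$$\max\{0,1-s\}\le q\le m\le\min\{1,1/s\},\qquad0\le B\le\min\{1,s\}.\tag{A.7}$$

**Lemma 4 (Exponential solutions).**

*(a) Along a Hessian eigenvector, the local phase is $\hat X=qX-mU$. Equivalently, with $D=X-\hat X$ and $H=D-U$,*
$$H=s\hat X+BD.\tag{A.8}$$

*(b) Let $W$ be fixed, $z\notin\{0,1\}$ and $\phi=1-1/z$. Along an eigenvector of $W$ with eigenvalue $\lambda$, put $\psi=1-\lambda/z$. The equations $X^+=zX$ and $U^+=zU$ hold if*
$$X=\frac\lambda z\hat X,\qquad D=-\psi\hat X,\qquad H=-\frac{\psi^2}\phi\hat X,\qquad U=D-H.\tag{A.9}$$

*(c) Suppose $p=1$ and all curvatures equal $h$. Along an eigenvector of $W$ with $\lambda\notin\{0,1\}$, a round acts on $(X,U)$ by*
$$M(\lambda)=\begin{pmatrix}\lambda q&-\lambda m\\-(1-\lambda)(1-q)&1-(1-\lambda)m\end{pmatrix}.\tag{A.10}$$
*For each eigenvalue $z$ of $M(\lambda)$, some run has $\limsup_r\|X_{r\tau}\|^{1/r}\ge|z|$.*

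*Proof.* Each local step multiplies $\nabla\tilde F$ by $1-\gamma h$. Hence $D=m(U+sX)$, which rearranges to both forms in (a). In (b), $U=-(1-\lambda)D/(z-1)$, so the claim follows from (3). Note that $U=0$ when $\lambda=1$, as required. The matrix in (c) follows from (a) and (3). Since $\lambda m\ne0$, each of its eigenvectors has $X\ne0$. Take the real or imaginary part of the resulting solution and apply Proposition 1. ∎

For parts (i) and (ii), put $\beta=\sqrt\rho$ and $\varepsilon=\max\{b,1/a\}$. Condition (7) says that $\varepsilon\le c_0\rho$.

**Part (i).** Identify $\mathbb R^4$ with $\mathbb C^2$. Give node $j\in\{0,1,2,3\}$ the Hessian
$$\mu\mathbf I+(L-\mu)\frac{v_jv_j^*}{1+\rho},\qquad v_j=(\beta,\mathrm i^j)^\top.$$
The arrays $x_j=(u,\mathrm i^jv)$ form a subspace that is invariant under the Hessians and under $W$. In the coordinates $(u,v)$, the matrix $W$ acts as $\operatorname{diag}(1,\mathrm i\beta)$. The Hessian has eigenvalue $\mu$ along $(1,-\beta)$ and eigenvalue $L$ along $(\beta,1)$.

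Consider the disc $|z-(1+\mathrm i\beta)|\le\rho/3$. On it we have $1<|z|<2$, because $\sqrt{1+\rho}>1+\rho/3$. Also $|\phi|\le\frac43\beta$, and $\psi=1-\mathrm i\beta/z$ satisfies $|\psi|\le2$.

We seek a solution with $\hat X=(u,\phi v)$. By (A.9),
$$D=-(\phi u,\ \psi\phi v),\qquad H=-(\phi u,\ \psi^2v).$$
Impose (A.8) along the two Hessian eigenvectors, and divide the equation for $L$ by $a$. By (A.7), the result is
$$\left[\begin{pmatrix}\phi&-\beta\psi^2\\ \beta&\phi\end{pmatrix}+\mathcal E(z)\right]\begin{pmatrix}u\\v\end{pmatrix}=0,$$
where $\mathcal E$ is analytic near the disc and has entries $\mathcal O(\varepsilon)$ on it. The first matrix has entries $\mathcal O(\beta)$, so the determinant equals $\phi^2+\rho\psi^2+\mathcal O(\varepsilon\beta)$.

Writing $z=1+\mathrm i\beta+\zeta$, we find
$$z^2(\phi^2+\rho\psi^2)=(z-1)^2+\rho(z-\mathrm i\beta)^2=\zeta\big(2\rho+2\mathrm i\beta+(1+\rho)\zeta\big).$$
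Thus $\phi^2+\rho\psi^2$ vanishes at the center of the disc. On the boundary, its modulus is at least $\frac14\cdot\frac\rho3\cdot\frac{4\beta}3=\rho\beta/9$. If $c_0$ is small enough, Rouché's theorem gives a zero of the determinant in the disc. We obtain a solution $X_{r\tau}=z^rX_0$ with $|z|>1$ and $X_0\ne0$. By Proposition 1, it is a run of ST-GT.

**Part (ii).** We use the classical destabilization of an oscillator by switching its frequency every quarter period (see Liberzon, 2003). Let $\alpha=c_1\beta$ for a small absolute constant $c_1$, and take $c_0\le c_1^2$, so that $\varepsilon\le\alpha^2$. Give the two nodes the Hessians
$$\mu\mathbf I+(L-\mu)\frac{v_\pm v_\pm^\top}{1+\alpha^2},\qquad v_\pm=(\alpha,\pm1)^\top,$$
and let $W_r=\mathbf J+\lambda_r\Pi$ with $\lambda_r\in\{0,\beta/2\}$. The states in which $X$ has rows $(u,\pm v)$ and $U$ has rows $(0,\pm w)$ form an invariant subspace.

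Let $\Lambda$ be the orthogonal projector onto $(1,-\alpha)$. By Lemma 4(a) and (A.7), $(\hat u,\hat v)$ equals $\Lambda(u,v-w)$ up to an error $\mathcal O(\varepsilon)\|(u,v,w)\|$. So, up to errors $\mathcal O(\alpha^2)\|(u,v,w)\|$,
$$\hat u=u-\alpha(v-w),\qquad\hat v=-\alpha u.$$
Communication gives exactly
$$u^+=\hat u,\qquad v^+=\lambda_r\hat v,\qquad w^+=w-(1-\lambda_r)(v-\hat v).$$

Start with $v_0=0$, put $\lambda_{-1}=0$, and write $\chi_r=(u_r,w_r)^\top$. If $|v_r|\le\alpha\|\chi_r\|$, then $\chi_{r+1}=\chi_r+\mathcal O(\alpha)\|\chi_r\|$, and hence
$$v_{r+1}=-\lambda_r\alpha u_{r+1}+\mathcal O(\alpha^2)\|\chi_{r+1}\|.$$
Since $\lambda_r\le1/2$, this gives $|v_{r+1}|\le\alpha\|\chi_{r+1}\|$ for small $\alpha$. By induction these estimates hold in every round. Substituting them yields
$$\chi_{r+1}=\chi_r+\alpha\begin{pmatrix}0&1\\-(1-\lambda_r)(1-\lambda_{r-1})&0\end{pmatrix}\chi_r+\mathcal O(\alpha^2)\|\chi_r\|.\tag{A.11}$$

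Let $k=1-\beta/2$. One period consists of $\lceil\pi/(2k\alpha)\rceil$ rounds with $\lambda_r=\beta/2$, followed by $\lceil\pi/(2\alpha)\rceil$ rounds with $\lambda_r=0$. Each period starts and ends with $v=0$, so it acts linearly on $\chi$.

A step of (A.11) differs by $\mathcal O(\alpha^2)$ from the time-$\alpha$ flow of $\dot u=w$, $\dot w=-(1-\lambda_r)^2u$. The exceptions are the two switching rounds, where the difference is $\mathcal O(\alpha)$. A period has $\mathcal O(1/\alpha)$ rounds, so its map is
$$\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}0&1/k\\-k&0\end{pmatrix}+\mathcal O(\alpha)=-\begin{pmatrix}k&0\\0&1/k\end{pmatrix}+\mathcal O(c_1\beta).$$
We have $1/k\ge1+\beta/2$. For small $c_1$, the two Gershgorin discs are therefore disjoint, and one lies outside the unit disc. So the map has a real eigenvalue of modulus greater than $1$, and $\chi_r$ grows exponentially from the corresponding eigenvector. The first row of (A.11) gives $\|\chi_r\|=\mathcal O((|u_r|+|u_{r+1}|)/\alpha)$. Hence the average model diverges as well.

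**Part (iii).** Take all curvatures equal to $L$. By Lemma 4, $z\notin\{0,1\}$ is an eigenvalue of $M(\lambda)$ if $-\psi^2/\phi=a-B\psi$. This equation holds for
$$g=B\zeta-a\zeta^2,\qquad z=\frac g{g-1},\qquad\lambda=z\Big(1-\frac1\zeta\Big)$$
whenever $g\notin\{0,1\}$, since then $\psi=1/\zeta$ and $\phi=1/g$. Moreover, $|z|-1$ has the sign of $\operatorname{Re}g-\frac12$.

Take $\zeta=x+\mathrm iy$ with $x=1/(2\delta)>1$. Then $\operatorname{Re}g=Bx-ax^2+ay^2$. By (A.7), this is negative at $y=0$, and it equals $1/2$ at some $y_0>0$ with $y_0^2\le x^2+1/(2a)$. The hypothesis says that $1/a<4x^2-4x$, so
$$x^2+y_0^2<4x^2-2x=\frac{2x-1}\delta.$$
At $y=y_0$ we therefore have $|z|=1$ and
$$|\lambda|^2=1-\frac{2x-1}{x^2+y_0^2}<\rho.$$
For $y$ slightly larger, $|z|>1$ and still $0<|\lambda|^2<\rho$.

The matrix $W=(1-|\lambda|)\mathbf J+|\lambda|P$ has $\|W-\mathbf J\|_2=|\lambda|$ and eigenvalues $|\lambda|e^{2\pi\mathrm ij/n}$ for $1\le j<n$. For large $n$, one of them is close enough to $\lambda$ that the spectral radius of $M$ still exceeds $1$. Lemma 4(c) completes the proof. ∎

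### A.4 Proof of Theorem 3(i)

Put $\Delta=1-2\rho$, so that $a\ge b\ge1000/\Delta$. Define the dual function
$$\Phi(U)=\max_{X'}\big\{-\langle U,X'\rangle-\gamma\tau F(X')\big\}.$$
Its maximizer $T$ is the minimizer of $\tilde F$, and $\nabla\Phi(U)=-T$. The function $\Phi$ is $(1/b)$-smooth and $(1/a)$-strongly convex, with minimum $\Phi(0)=0$. Write $t=\|\Pi T\|$. Since $\mathbf JU=0$,
$$\frac b2\|T\|^2\le\Phi(U)\le-\langle\Pi T,U\rangle-\frac{\|U\|^2}{2a}\le\frac a2t^2.\tag{A.12}$$

Let $Q=X-T$ and $\hat Q=\hat X-T$. Each local step contracts the distance to $T$ by $1-\gamma\mu$. Hence $\|\hat Q\|\le e^{-b}\|Q\|\le\|Q\|/b$ and $\|D\|=\|Q-\hat Q\|\le2\|Q\|$. Smoothness of $\Phi$ and (3) give
$$2\Phi(U^+)\le2\Phi(U)-2\big\langle\Pi T-S^\top T,\ \Pi T-\Pi X\big\rangle+4t\|\hat Q\|+\frac{16}b\|Q\|^2.$$
To bound the inner product, we use
$$2\langle v-e,v-e'\rangle=\|v\|^2-\|e\|^2-\|e'\|^2+\|v-e-e'\|^2$$
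with $v=\Pi T$, $e=S^\top T$ and $e'=\Pi X$, and we drop the last square.

Let $\mathbb E_r$ denote expectation over $W_r$. Then $\mathbb E_r\|S^\top T\|^2\le\rho t^2$ and $\mathbb E_r\|\Pi X^+\|^2\le\rho(t+\|\hat Q\|)^2$. So $\Psi=2\Phi(U)+\|\Pi X\|^2$ satisfies
$$\mathbb E_r\Psi^+\le\Psi-\Delta t^2+\frac{5t\|Q\|}b+\Big(\frac{16}b+\frac1{2b^2}\Big)\|Q\|^2\le\Psi-\Big(\Delta-\frac3b\Big)t^2+\frac{19}b\|Q\|^2.$$

Next, $Q^+=-(\mathbf I-W)T+W\hat Q+(T-T^+)$, and $\|T-T^+\|\le\|U-U^+\|/b\le4\|Q\|/b$. Therefore
$$\|Q^+\|^2\le\Big(2t+\frac5b\|Q\|\Big)^2\le8t^2+\frac{50}{b^2}\|Q\|^2.$$
For $\mathcal V=\Psi+\frac\Delta{16}\|Q\|^2$, the last two displays and $b\ge1000/\Delta$ give
$$\mathbb E_r\mathcal V^+\le\mathcal V-\frac\Delta4t^2-\frac\Delta{32}\|Q\|^2.$$
By (A.12) and $\|\Pi X\|\le t+\|Q\|$, we have $\mathcal V\le(a+2)t^2+3\|Q\|^2$. Since $a\ge1000$, it follows that $\mathbb E_r\mathcal V^+\le(1-\frac\Delta{5a})\mathcal V$. Finally, (A.12) gives $\|X\|^2\le2\|T\|^2+2\|Q\|^2\le32\mathcal V/\Delta$. Hence $\omega\le(1-\frac\Delta{5a})^{1/2}\le1-\frac\Delta{10a}$. ∎

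### A.5 Proof of Theorem 4

*Upper bound.* Take equality in (A.6). The function $V_r$ dominates a positive multiple of $\|X_{r\tau}\|^2$, so Theorem 1 gives $1-\omega\ge b/18=a/(18\kappa)$. For quadratics, replace the last entry of (A.6) by $10^{-5}\delta^2/\rho$. The proof that $\eta\ge b/9$ is unchanged.

*Lower bound.* Let $\omega=\omega(\gamma,\tau)<1$. All instances used below are quadratic.

For $f_i(x)=hx^2/2$ and a common initial point, $X_{r\tau}=(1-\gamma h)^{r\tau}X_0$. Taking $h=L$ forces $\gamma<2/L$. Taking $h=\mu$ then gives
$$1-\omega\le b\le2\tau/\kappa.$$

Since $\mu\le L/2\le1/\gamma$, Lemma 4 and Theorem 2 apply with $L/2$ in place of $L$. Use Lemma 4(c) with $h=L/2$ and $W=\mathbf J+\lambda\Pi$, and let $\lambda\downarrow0$. One eigenvalue of $M(\lambda)$ tends to $1-m\ge1-2/a$. As $a=\kappa b$,
$$1-\omega\le\min\{b,2/a\}\le\sqrt{2/\kappa}.\tag{A.13}$$

By Theorem 2(i) or (ii), either $b>c_0\rho$ or $a<2/(c_0\rho)$. In both cases, (A.13) gives
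$$1-\omega\le\frac2{c_0\rho\kappa}.$$
This yields the third term of the lower bound when $\rho\le3/4$. When $\rho>3/4$, Theorem 2(iii) forces $a/2\le\delta^2/(2\rho-1)\le2\delta^2$, and hence $1-\omega\le b\le4\delta^2/\kappa$.

Thus $1/(1-\omega)$ is at least an absolute constant times each of $\kappa/\tau$, $\sqrt\kappa$ and $\rho\kappa/\delta^2$, and therefore at least an absolute constant times their sum. ∎
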